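# A Short Proof of Lipschitz Stability for State-Constrained Elliptic Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Griesse's Lipschitz stability theorem for the optimal control of a stationary Ginzburg–Landau equation with pointwise state constraints. The domain is bounded, of class $C^{1,1}$ and of dimension at most three. The control is unconstrained and acts on the whole domain, and the reference point satisfies Griesse's coercivity condition. After the control is eliminated, the optimality system becomes a fixed point equation, which is a local contraction in the norm defined by the Hessian. No Slater condition, multiplier theorem or implicit function theorem is needed. We also show that the perturbed critical points are strict local solutions, and we recover the stability of feasible linear–quadratic problems with distributed control and, in dimensions one and two, with boundary control.

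**Keywords.** Optimal control, elliptic equations, state constraints, Lipschitz stability, metric projection

**Mathematics Subject Classification.** 49K20, 49K40, 90C31

## 1. Introduction

Let $\Omega\subset\mathbb R^N$, $N\le 3$, be a bounded domain with $C^{1,1}$ boundary. Our subject is the problem

$$\text{Minimize}\quad \frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\gamma2\|u-u_d\|_{L^2(\Omega)}^2, \tag{1}$$

where the state $y$ and the control $u\in L^2(\Omega)$ are coupled by

$$-D\Delta y+\beta y^3+\alpha y=u+f\quad\text{on }\Omega,\qquad y=0\quad\text{on }\partial\Omega, \tag{2}$$

and the state has to satisfy

$$y_a\le y\le y_b\quad\text{on }\Omega. \tag{3}$$

The bounds are fixed, arbitrary functions with values in $\mathbb R\cup\{\pm\infty\}$. The remaining data, namely $y_d,u_d,f\in L^2(\Omega)$ and $D,\alpha,\beta,\gamma>0$, are subject to perturbations.

The main theorem of Griesse [7, Theorem 3.10] concerns a local solution at which the Hessian of the Lagrangian is coercive along the linearized state equation. It states that, near such a solution, the optimality system is uniquely solvable and its solution is a Lipschitz function of the data. The proof in [7] first establishes stability for linear–quadratic problems. It then differentiates the control-to-state map, obtains multipliers from a Slater condition, and identifies the linearized optimality system with that of an auxiliary control problem. Finally it applies the implicit function theorem for generalized equations of Dontchev [4], which builds on Robinson [14]. We know of no other proof in the literature. For related results we refer to Malanowski and Tröltzsch [12] on Lipschitz stability under control constraints, and to Hinze and Meyer [8] on the convergence of local solutions of perturbed state-constrained problems.

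The proof given here rests on two observations. First, (2) is a formula for $u$ in terms of $y$. Substituting it into (1) leaves a polynomial in the state and the data, to be minimized over a convex set that does not depend on the perturbed data. Second, the coercivity condition makes the Hessian of this polynomial an inner product. In that inner product, the gradient step has derivative zero at the reference point, so the projected gradient step is a contraction nearby. This gives Griesse's theorem (Theorem 3.4) without his assumption that the admissible set has an interior point. The proof uses no elliptic theory, not even the solvability of (2).

Both devices have a history. For linear state equations, the elimination of the control appears in Pierre and Sokołowski [13] and in Liu, Gong and Yan [11], and it underlies a family of finite element methods, see [1, 6]. Solving a variational inequality by a contracting projection step goes back to Lions and Stampacchia [10], and Dafermos [3] used such steps for sensitivity analysis. Projections in a Hessian metric are familiar from Newton's method for constrained minimization [9], and our fixed point map is a concrete instance of the one in Robinson's proof [14]. The contribution of this note is to combine these ideas for (1)–(3), where they replace all of the steps listed above.

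Section 2 introduces the method in the linear–quadratic case with distributed control, where a single projection suffices. Section 3 contains the main theorem, whose proof is independent of Section 2. Linear–quadratic boundary control is treated in Section 4.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. The state space is $W=H^2(\Omega)\cap H_0^1(\Omega)$ with the $H^2(\Omega)$ norm, and $W'$ is its dual. Since $N\le3$, $W$ embeds continuously into $C(\overline\Omega)$. Hence

$$K=\{y\in W: y_a\le y\le y_b\text{ on }\Omega\}$$

is closed and convex. Recall that the projection $\operatorname{pr}_C$ onto a nonempty closed convex subset $C$ of a Hilbert space is nonexpansive, and that

$$y=\operatorname{pr}_C g\iff y\in C\ \text{ and }\ \langle g-y,z-y\rangle\le0\ \text{ for all }z\in C. \tag{4}$$

## 2. The linear–quadratic problem with distributed control

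Let $\mathcal Ly=-\operatorname{div}(A\nabla y)+a_0y$. For $\delta=(\delta_1,\delta_2,\delta_3)\in W'\times L^2(\Omega)\times L^2(\Omega)$, consider

$$\begin{aligned}&\text{Minimize}\quad \frac12\|y-y_d\|^2+\frac\gamma2\|u-u_d\|^2-\delta_1(y)-(u,\delta_2)\\ &\text{over }(y,u)\in K\times L^2(\Omega)\quad\text{s.t.}\quad \mathcal Ly=u+\delta_3.\end{aligned} \tag{5}$$

*Assumption 2.1.* The domain $\Omega\subset\mathbb R^N$, $N\le3$, is bounded and of class $C^{1,1}$. The matrix $A$ is symmetric, Lipschitz continuous and uniformly positive definite on $\overline\Omega$, and $0\le a_0\in L^\infty(\Omega)$. Moreover, $y_d,u_d\in L^2(\Omega)$, $\gamma>0$ and $K\ne\emptyset$.

We quote the classical $H^2$ regularity theorem, see [5, Theorem 9.15 and Lemma 9.17].

**Proposition 2.2** (Elliptic Regularity). *If $\Omega$, $A$ and $a_0$ are as in Assumption 2.1, then $\mathcal L:W\to L^2(\Omega)$ is an isomorphism.*

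The following result is [7, Theorem 2.3].

**Theorem 2.3** (Stability for Distributed Control). *Under Assumption 2.1, problem (5) has exactly one solution $(y_\delta,u_\delta)$ for each $\delta$. The map $\delta\mapsto(y_\delta,u_\delta)$ is globally Lipschitz from $W'\times L^2(\Omega)\times L^2(\Omega)$ to $W\times L^2(\Omega)$.*

*Proof.* By Proposition 2.2, $\langle h,k\rangle_*=(h,k)+\gamma(\mathcal Lh,\mathcal Lk)$ is an inner product on $W$ whose norm $\|\cdot\|_*$ is equivalent to the $H^2(\Omega)$ norm. Define $g_\delta\in W$ by

$$\langle g_\delta,h\rangle_*=(y_d,h)+\delta_1(h)+\big(\gamma(u_d+\delta_3)+\delta_2,\mathcal Lh\big)\quad\text{for all }h\in W.$$

With $u=\mathcal Ly-\delta_3$, the objective equals $\frac12\|y-g_\delta\|_*^2$ up to a term independent of $y$. The unique solution is therefore $y_\delta=\operatorname{pr}_Kg_\delta$, $u_\delta=\mathcal Ly_\delta-\delta_3$. The claim follows because $\delta\mapsto g_\delta$ is continuous and affine and $\operatorname{pr}_K$ is nonexpansive. $\square$

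## 3. The semilinear problem with distributed control

We collect the data of (1)–(3) in the vector

$$p=(y_d,u_d,f,D,\alpha,\beta,\gamma)\in\Pi=[L^2(\Omega)]^3\times\mathbb R^4$$

and call the problem $P(p)$. The open set on which $D,\alpha,\beta,\gamma>0$ is denoted by $\Pi^+$. Both $\Pi$ and $X=W\times L^2(\Omega)\times L^2(\Omega)$ carry the sum of the norms of their factors.

*Assumption 3.1.* The domain $\Omega\subset\mathbb R^N$, $N\le3$, is bounded and of class $C^{1,1}$, and $K\neq\emptyset$.

A pair $(y,u)\in K\times L^2(\Omega)$ satisfying (2) is *feasible*. It is a *local solution* if it minimizes (1) among all feasible pairs whose control lies in some $L^2(\Omega)$ neighborhood of $u$. Let

$$E(y,p)h=-D\Delta h+(3\beta y^2+\alpha)h$$

be the linearized state operator. As in [7, equation (25)], a triple $(y,u,\lambda)\in X$ is a *critical point* of $P(p)$ if $y\in K$ and there is $\mu\in W'$ such that

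$$-D\Delta y+\beta y^3+\alpha y=u+f, \tag{6a}$$

$$\gamma(u-u_d)=\lambda, \tag{6b}$$

$$(y-y_d,h)+(\lambda,E(y,p)h)+\mu(h)=0\quad\text{for all }h\in W, \tag{6c}$$

$$\mu(z-y)\le0\quad\text{for all }z\in K. \tag{6d}$$

We express the control, the adjoint state and the objective through the state:

$$\begin{aligned}U(y,p)&=-D\Delta y+\beta y^3+\alpha y-f,\\ \Lambda(y,p)&=\gamma\,(U(y,p)-u_d),\\ J(y,p)&=\frac12\|y-y_d\|^2+\frac\gamma2\|U(y,p)-u_d\|^2.\end{aligned}$$

Because $W\hookrightarrow C(\overline\Omega)$, the maps $U,\Lambda:W\times\Pi\to L^2(\Omega)$ and $J:W\times\Pi\to\mathbb R$ are *continuous polynomials*. That is, each is a finite sum of constants and bounded multilinear maps evaluated on the diagonal. A continuous polynomial is smooth, its derivatives are again continuous polynomials, and it is bounded and Lipschitz on bounded sets. Since $U_y=E$, the chain rule gives

$$J_y(y,p)h=(y-y_d,h)+\big(\Lambda(y,p),E(y,p)h\big), \tag{7}$$

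$$J_{yy}(y,p)[h,h]=\|h\|^2+6\beta\int_\Omega y\,\Lambda(y,p)\,h^2+\gamma\|E(y,p)h\|^2. \tag{8}$$

**Lemma 3.2** (Reduction to the State). *Let Assumption 3.1 hold and let $p\in\Pi^+$. A triple $(y,u,\lambda)\in X$ is a critical point of $P(p)$ if and only if $u=U(y,p)$, $\lambda=\Lambda(y,p)$ and*

$$y\in K,\qquad J_y(y,p)(z-y)\ge0\quad\text{for all }z\in K. \tag{9}$$

*Every local solution $(y,u)$ extends to a unique critical point $(y,u,\lambda)$.*

*Proof.* Equations (6a) and (6b) say that $u=U(y,p)$ and $\lambda=\Lambda(y,p)$. By (7), equation (6c) then says that $\mu=-J_y(y,p)$, which turns (6d) into (9). If $(y,u)$ is a local solution, then $y$ minimizes $J(\cdot,p)$ locally on $K$, because $U$ is continuous. As $K$ is convex, (9) follows. $\square$

Next we state the coercivity condition of [7, Assumption 3.8]. There the reference point is a local solution together with its adjoint state. By Lemma 3.2, that case is included.

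*Assumption 3.3.* The triple $x^*=(y^*,u^*,\lambda^*)$ is a critical point of $P(p^*)$ for some $p^*\in\Pi^+$, and there is $\rho>0$ such that

$$\frac12\|h\|^2+3\beta^*\int_\Omega y^*\lambda^*h^2+\frac{\gamma^*}2\|v\|^2\ge\rho\big(\|h\|_{H^2(\Omega)}^2+\|v\|^2\big) \tag{AC}$$

for all $h\in W$ and $v=E(y^*,p^*)h$.

**Theorem 3.4** (Stability for $P(p)$). *Under Assumptions 3.1 and 3.3, there are $\varepsilon,\varepsilon',L>0$ with the following properties. Whenever $\|p-p^*\|_\Pi\le\varepsilon$, we have $p\in\Pi^+$, and $P(p)$ has exactly one critical point $x_p=(y_p,u_p,\lambda_p)$ with $\|x_p-x^*\|_X\le\varepsilon'$. For any two such parameters $p$ and $q$,*

$$\|y_p-y_q\|_{H^2(\Omega)}+\|u_p-u_q\|+\|\lambda_p-\lambda_q\|\le L\,\|p-q\|_\Pi. \tag{10}$$

*Proof.* **Step 1: The Hessian metric.** By (8), the left side of (AC) equals $\frac12J_{yy}(y^*,p^*)[h,h]$. Hence the bounded symmetric form

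$$\langle h,k\rangle_*=J_{yy}(y^*,p^*)[h,k]$$

is an inner product on $W$ whose norm $\|\cdot\|_*$ is equivalent to the $H^2(\Omega)$ norm. Projections and operator norms below refer to this inner product. Define the continuous polynomial $G:W\times\Pi\to W$ by

$$\langle G(y,p),h\rangle_*=\langle y,h\rangle_*-J_y(y,p)h\quad\text{for all }h\in W. \tag{11}$$

By (4), condition (9) is equivalent to $y=\operatorname{pr}_KG(y,p)$. Differentiating (11) with respect to $y$ shows that $G_y(y^*,p^*)=0$.

**Step 2: The contraction.** Choose $r,M>0$ such that the balls

$$B=\{y\in W:\|y-y^*\|_*\le r\},\qquad V=\{p\in\Pi:\|p-p^*\|_\Pi\le r\}$$

satisfy $V\subset\Pi^+$, and such that $\|G_y\|\le\frac12$ and $\|G_p\|\le M$ on $B\times V$. Since $\operatorname{pr}_K$ is nonexpansive, the mean value inequality yields

$$\|\operatorname{pr}_KG(y,p)-\operatorname{pr}_KG(z,q)\|_*\le\tfrac12\|y-z\|_*+M\|p-q\|_\Pi \tag{12}$$

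for $y,z\in B$ and $p,q\in V$.

Let $\|p-p^*\|_\Pi\le\varepsilon_0:=\min\{r,r/(2M)\}$. As $y^*=\operatorname{pr}_KG(y^*,p^*)$, inequality (12) with $(z,q)=(y^*,p^*)$ shows that $\operatorname{pr}_KG(\cdot,p)$ maps $B$ into itself. With $q=p$, it shows that this map is a contraction. By Banach's theorem, the map has exactly one fixed point $y_p\in B$, and $y_{p^*}=y^*$. Inserting two fixed points into (12) gives

$$\|y_p-y_q\|_*\le2M\|p-q\|_\Pi.$$

**Step 3: Control and adjoint state.** By Lemma 3.2, $x_p=(y_p,U(y_p,p),\Lambda(y_p,p))$ is the only critical point of $P(p)$ with state in $B$. Since $U$ and $\Lambda$ are Lipschitz on $B\times V$, estimate (10) holds with some $L>0$. Take $\varepsilon'>0$ so small that $\|y-y^*\|_{H^2(\Omega)}\le\varepsilon'$ implies $y\in B$, and put $\varepsilon=\min\{\varepsilon_0,\varepsilon'/(2L)\}$. For $\|p-p^*\|_\Pi\le\varepsilon$ we then have $\|x_p-x^*\|_X\le\varepsilon'/2$, and the $\varepsilon'$-ball around $x^*$ contains no other critical point. $\square$

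**Remark 3.5.**

1. In the estimate displayed in [7, Theorem 3.10], the norms of the differences of $y_d$ and of $u_d$ are squared. This is a misprint: the text of that theorem asserts Lipschitz continuity, and its proof yields (10). The squared version is false. If only one of these two data varied, it would force $x_p$ to be constant on a ball. But $x_p$ and $\gamma$ determine $u_d$ through (6b). Likewise, if $K=W$, then $\mu=0$ and (6c) determines $y_d$.

2. The multiplier $\mu_p=-J_y(y_p,p)$ is a Lipschitz function of $p$ with values in $W'$, since $J_y$ is Lipschitz on $B\times V$. We make no claim about its stability in the norm of measures.

The same bound on $G_y$ gives the second order result [7, Theorem 3.11]. The hypothesis $y_a,y_b\in H^2(\Omega)$ made there is not needed.

**Theorem 3.6** (Local Optimality). *Under Assumptions 3.1 and 3.3, let $\varepsilon$ be chosen as above and let $\|p-p^*\|_\Pi\le\varepsilon$. Then (AC) holds at $(x_p,p)$ with a constant independent of $p$, and $(y_p,u_p)$ is a strict local solution of $P(p)$.*

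*Proof.* On $B\times V$, differentiation of (11) and (AC) give

$$J_{yy}(y,p)[h,h]=\|h\|_*^2-\langle G_y(y,p)h,h\rangle_*\ge\tfrac12\|h\|_*^2\ge\rho\|h\|_{H^2(\Omega)}^2.$$

The operators $E(y,p):W\to L^2(\Omega)$ are uniformly bounded on $B\times V$, so the first claim follows from (8). Taylor's formula and (9) yield

$$J(z,p)\ge J(y_p,p)+\frac\rho2\|z-y_p\|_{H^2(\Omega)}^2\quad\text{for all }z\in K\cap B.$$

By Step 3, $y_p$ is an interior point of $B$. It therefore suffices to show that, for feasible pairs $(z_n,v_n)$, convergence $v_n\to u_p$ in $L^2(\Omega)$ implies $z_n\to y_p$ in $W$. The difference $w_n=z_n-y_p$ satisfies

$$-D\Delta w_n+\beta(z_n^3-y_p^3)+\alpha w_n=v_n-u_p.$$

Testing with $w_n$ and using $(z_n^3-y_p^3)w_n\ge0$, we find $w_n\to0$ in $H^1(\Omega)\hookrightarrow L^6(\Omega)$. Thus $z_n^3\to y_p^3$ in $L^2(\Omega)$, and the equation gives $\Delta w_n\to0$ in $L^2(\Omega)$. Proposition 2.2 with $\mathcal L=-\Delta$ implies $w_n\to0$ in $W$. $\square$

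## 4. The linear–quadratic problem with boundary control

In the boundary control case we project in the control space. Let $\mathcal M(\overline\Omega)=C(\overline\Omega)'$, and let $\partial/\partial n_A$ denote the co-normal derivative. For $\delta\in\mathcal M(\overline\Omega)\times L^2(\partial\Omega)\times L^2(\partial\Omega)$, consider

$$\begin{aligned}&\text{Minimize}\quad\frac12\|y-y_d\|^2+\frac\gamma2\|u-u_d\|_{L^2(\partial\Omega)}^2-\int_{\overline\Omega}y\,d\delta_1-\int_{\partial\Omega}u\,\delta_2\\ &\text{s.t.}\quad\mathcal Ly=f\ \text{ on }\Omega,\qquad\frac{\partial y}{\partial n_A}+by=u+\delta_3\ \text{ on }\partial\Omega,\qquad y_a\le y\le y_b\ \text{ on }\overline\Omega.\end{aligned} \tag{13}$$

*Assumption 4.1.* The domain $\Omega$ and the coefficients $A$, $a_0$ are as in Assumption 2.1, with $N\le2$ and $\operatorname{ess\,inf}a_0>0$. Moreover, $0\le b\in L^\infty(\partial\Omega)$, $f,y_d\in L^2(\Omega)$, $u_d\in L^2(\partial\Omega)$ and $\gamma>0$. For $\delta=0$, problem (13) has a feasible control $u\in L^2(\partial\Omega)$.

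Feasibility is necessary for the existence of a solution, and it is used implicitly in [7, Theorem 4.3]. The assumption stated there, that some continuous function lies between the bounds, does not imply it: $y_a=y_b$ could be a continuous function which violates $\mathcal Ly=f$.

For the next result, which is standard, see [2, Theorem 3.1] or [15, Theorem 4.7].

**Proposition 4.2** (Continuity of the State). *Under Assumption 4.1, for every $v\in L^2(\partial\Omega)$ the problem $\mathcal Ly=f$, $\partial y/\partial n_A+by=v$ has a unique weak solution in $H^1(\Omega)$. It has the form $y=y_f+Sv$, where $y_f\in H^1(\Omega)\cap C(\overline\Omega)$ and $S:L^2(\partial\Omega)\to H^1(\Omega)\cap C(\overline\Omega)$ is linear and bounded.*

**Theorem 4.3** (Stability for Boundary Control). *Under Assumption 4.1, problem (13) has exactly one solution $(y_\delta,u_\delta)$ for each $\delta$. The map $\delta\mapsto(y_\delta,u_\delta)$ is globally Lipschitz from $\mathcal M(\overline\Omega)\times L^2(\partial\Omega)\times L^2(\partial\Omega)$ to $\big(H^1(\Omega)\cap C(\overline\Omega)\big)\times L^2(\partial\Omega)$.*

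*Proof.* Following [7], we use the variable $v=u+\delta_3$. It ranges over the set

$$C=\{v\in L^2(\partial\Omega):y_a\le y_f+Sv\le y_b\text{ on }\overline\Omega\},$$

which is nonempty, closed, convex and independent of $\delta$. Equip $L^2(\partial\Omega)$ with the equivalent inner product $\langle v,w\rangle_*=(Sv,Sw)+\gamma\int_{\partial\Omega}vw$, and define $g_\delta$ by

$$\langle g_\delta,w\rangle_*=(y_d-y_f,Sw)+\int_{\overline\Omega}Sw\,d\delta_1+\int_{\partial\Omega}\big(\gamma(u_d+\delta_3)+\delta_2\big)w\quad\text{for all }w\in L^2(\partial\Omega).$$

The objective equals $\frac12\|v-g_\delta\|_*^2$ up to a term independent of $v$, so its unique minimizer is $v_\delta=\operatorname{pr}_Cg_\delta$. As $\delta\mapsto g_\delta$ is continuous and affine, $v_\delta$ is Lipschitz in $\delta$. The same is then true of $u_\delta=v_\delta-\delta_3$ and $y_\delta=y_f+Sv_\delta$. $\square$

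## 5. Conclusion

In the metric defined by the Hessian of the reduced objective, the solution of each linear–quadratic problem above is a projection. Under (AC), the critical point of the semilinear problem is the fixed point of a local contraction. Its existence, local uniqueness and Lipschitz stability all follow from the single inequality (12). The semilinear argument requires that the control be unconstrained and act on all of $\Omega$, since this is what makes the set of feasible states convex and independent of $p$. Semilinear boundary control is not covered, here or in [7].
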